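# S-DQN: A Round-Optimal Limited-Memory Method for Distributed Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many rounds are needed to train a regularized linear model to high accuracy in the master/worker model when every message has size $\tilde O(d)$. For $d$ features, $n\ge\log_2 d$ workers and condition number $\kappa$, the answer is
$$1+\min\Big\{d,\ \Big(\frac{\kappa}{n}\Big)^{1/3},\ \Big(\frac{\kappa^2}{nd}\Big)^{1/5}\Big\}.$$
The fifth root is attained by a limited-memory method, S-DQN, which stores approximate inner products between examples in place of curvature vectors. It converges globally for every smooth convex loss and every partition of the data, and it needs only polylogarithmically many rounds once $nd\ge\kappa^2$. The matching lower bound holds for all randomized protocols, with no restriction on local computation, and already for logistic regression.

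**Keywords:** Quasi-Newton Methods · Distributed Optimization · Communication Complexity

## 1 Introduction

When data are spread over many machines, training time is often governed by the number of exchanges between the workers and the master. Gradients can be exchanged, but $d\times d$ Hessians usually cannot. Distributed quasi-Newton methods try to overcome ill-conditioning within this budget by accumulating curvature information from vector-sized messages.

We study regularized empirical risk minimization with a linear model,
$$x^*:=\arg\min_{x\in\mathbb R^d}f(x),\qquad f(x):=h(x)+\frac\mu2\|x\|^2,\qquad h(x):=\frac1n\sum_{i=1}^n\mathbb E_{a\sim\mathcal D_i}\,\phi(a^\top x).\tag{1}$$
Here $\mathcal D_i$ is the empirical distribution of the examples of worker $i$. The examples lie in the unit ball and have their $\pm1$ labels absorbed. The loss $\phi$ is convex and $1$-smooth. We put $\kappa:=1/\mu$, the per-example condition number that is standard for finite sums. Accelerated gradient descent solves (1) in $\tilde O(\sqrt\kappa)$ rounds.

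Can, Soori, Mehri Dehnavi and Gürbüzbalaban [4] proposed L-DQN, a limited-memory version of DAve-QN [20] in which each worker keeps $O(m)$ vectors, and tested it on (1) with the logistic loss. Their theorem assumes Hessian estimates that are accurate, up to scaling, within a factor $1+O(\mu/L)$, where $L$ is the smoothness constant. It does not quantify any gain from memory. This leaves two questions. How much can $md$ numbers per worker improve the global rate? And what is the best rate that any method with vector-sized messages can have?

**Contributions.** We answer both questions for problem (1). Let
$$s_m:=\max\{nm,\ \sqrt{nmd}\}.$$

- After a one-time upload of $\tilde O(md)$ numbers per worker, S-DQN converges in $\tilde O(1+\sqrt{\kappa/s_m})$ rounds (Theorem 1).
- Every protocol in which each worker sends $md$ bits in total, with $m\lesssim d/\log^3d$, needs $\tilde\Omega(\sqrt{\kappa/s_m})$ rounds (Theorem 2).
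- Balancing the upload against the iterations gives the optimal number of rounds (Theorem 3):

| Dimension | Rounds, up to logarithms |
|---|---|
| $d\le(\kappa/n)^{1/3}$ | $d$ |
| $(\kappa/n)^{1/3}\le d\le(n^2\kappa)^{1/3}$ | $(\kappa/n)^{1/3}$ |
| $(n^2\kappa)^{1/3}\le d\le\kappa^2/n$ | $(\kappa^2/(nd))^{1/5}$ |
| $d\ge\kappa^2/n$ | $1$ |

The table assumes $\kappa\ge n$. Otherwise polylogarithmically many rounds suffice in every dimension.

**Related work.** Cutting planes give $\tilde O(d)$ rounds [21]. Jin, Karmarkar, Sidford and Wang [10] showed that $\tilde O(s)$ sampled examples can be reused across $\tilde O(\sqrt{\kappa/s})$ full-gradient computations. Shipping those examples to the master yields $\tilde O(1+(\kappa/n)^{1/3})$ rounds. These are the best bounds we know for arbitrary data, and they account for the upper bounds in the first two rows. The last two rows improve on them polynomially. Methods such as DANE, GIANT and distributed SVRG [19, 24, 12] obtain their gains from similarity between the workers' data, which we do not assume.

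S-DQN combines several known ideas:

- accelerated proximal iterations [7, 13];
- the gradient-corrected subproblem of DANE [19], analyzed here by a stability argument in the style of [2];
- sample reuse [10], implemented here by random rounding as in [16];
- dual random projection [25].

Sketching both examples and features has been used for least squares and linear systems in [23, 6].

Arjevani and Shamir [1] proved multi-round lower bounds for algorithms that satisfy a linear-span condition, and asked for bounds without such a condition. Theorem 2 is of this kind. Unconditional bounds on total communication appear in [21, 22, 11, 8], and recent bounds on matrix-vector queries appear in [5, 18]. They do not give the joint dependence on rounds, bits and conditioning that is needed here. Our proof adapts density restoration from lifting theorems and pointer chasing [9, 15] to the orthogonal group, and uses a mixing argument in the style of Lovász and Simonovits [14].

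**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_B^2=x^\top Bx$. The orthogonal projector onto a subspace $F$ is $P_F$. The function $\phi'$ acts on vectors entrywise, and $\log$ has base two. Throughout, $d\ge2$, the target accuracy is $\varepsilon\in(0,1]$, and $Q:=2nd\kappa/\varepsilon$. A tilde hides powers of $\log Q$.

## 2 Algorithm

### 2.1 Preliminaries

**Communication model.** In a round, the master sends a message to each worker and each worker replies. A protocol has at least one round, and its message lengths are fixed in advance. Local computation is exact, may be randomized, and is otherwise arbitrary (measurable). All nodes know $\phi$ and $\mu$.

A protocol is *$\varepsilon$-accurate* if, for every data set, the master's output satisfies $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$. A *word* is a fixed-point number with $C_0\lceil\log Q\rceil$ bits, where $C_0$ is a large absolute constant. In a *vector protocol*, every message has at most $d$ words.

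**Accelerated proximal point method.** For $\lambda>\mu$ let $\gamma=\mu/\lambda$ and
$$\operatorname{prox}(y):=\arg\min_x\ f(x)+\tfrac{\lambda-\mu}2\|x-y\|^2 .$$
This point is the solution of $\nabla h(x)+\lambda(x-(1-\gamma)y)=0$. Suppose that $x_0=y_0=0$ and
$$\|x_k-\operatorname{prox}(y_{k-1})\|\le\delta,\qquad y_k=x_k+\tfrac{1-\sqrt\gamma}{1+\sqrt\gamma}(x_k-x_{k-1}).$$
This is Nesterov's method with gradient errors on the Moreau envelope of $f$, which is $(\lambda-\mu)$-smooth and $\gamma(\lambda-\mu)$-strongly convex. Proposition 4 of [17], converted from function values to distances, gives
$$\|x_k-x^*\|\le\sqrt{2/\gamma}\,(1-\sqrt\gamma)^{k/2}\|x^*\|+4\gamma^{-3/2}\delta.\tag{2}$$

**Subspace embeddings.** Fix a subspace of $\mathbb R^d$ of dimension at most $D$. A subsampled randomized Hadamard transform $\Phi$ with $d'=O((D+\log d)\log 2D)$ rows satisfies
$$\tfrac34\|x\|^2\le\|\Phi x\|^2\le\tfrac54\|x\|^2\tag{3}$$
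on that subspace with probability at least $0.99$ [3, Lemma 4.1]. If $d'\ge d$, we use $\Phi=I$ instead. The description of $\Phi$ fits in one message.

### 2.2 A Sketched Distributed Quasi-Newton Method (S-DQN)

A memory of $M$ numbers holds only $M/d$ vectors, but it can hold the inner products among $\sqrt M$ vectors. For a linear model, the inner products between examples form the coupling part of the dual Hessian. S-DQN therefore leaves the examples with the workers and keeps an approximation of their Gram matrix at the master. It is a quasi-Newton method in the broad sense: the approximation comes from a sketch, and no secant pairs are used.

Given a memory parameter $m\in\{1,\dots,d\}$, set
$$r=\max\{m,\lfloor\sqrt{md/n}\rfloor\},\qquad s=nr,\qquad\lambda=\mu+9/s,\qquad\theta=\lambda s,\qquad\gamma=\mu/\lambda.$$
Then $r\le d$, $\ r\min\{s,d\}\le md$, $\ s\ge s_m/2$ and $\theta\ge9$. Also set
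$$K=\Big\lceil\frac2{\sqrt\gamma}\ln\frac{4\kappa}{\varepsilon\sqrt\gamma}\Big\rceil,\qquad\Delta=\frac{\gamma^{3/2}\varepsilon}{8\sqrt d}.$$
The loop lengths $J,J'=O(\log Q)$ are chosen in Appendix A.

**Worker Updates.** Each worker draws $J$ independent batches, each consisting of $r$ independent examples from $\mathcal D_i$. Let $A_j\in\mathbb R^{s\times d}$ stack the $j$-th batches of all workers, and let $h_j(x)$ be the average of $\phi(a^\top x)$ over its rows.

The master sends an independent embedding $\Phi$ for dimension $D=Js$. Each worker uploads $\Phi a$ for each of its sampled examples, once. From then on it only returns its share of one of the vectors
$$\nabla h(z)-\nabla h_j(z),\qquad A_jx,\qquad A_j^\top\alpha.$$
Since $r\le d$, the master can *gather* any one of these in one round. All transmitted numbers are rounded to words, and the run is aborted if a number is out of range.

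**Master Updates.** The master stores the rounded matrices $C_j\approx A_j\Phi^\top$. It uses $\tilde G_j=C_jC_j^\top/\theta$ in place of $G_j=A_jA_j^\top/\theta$ to approximate
$$X_j(w):=\arg\min_x\ h_j(x)+\tfrac\lambda2\|x-w\|^2 .$$

> **Algorithm 1: Solve$(j,w)$**
>
> Set $\alpha=0$ and $x=w$. Repeat $J'$ times:
> 1. Gather $u=A_jx$.
> 2. Solve $\alpha^+=\phi'\big(u-\tilde G_j(\alpha^+-\alpha)\big)$ locally, and set $\alpha=\alpha^+$.
> 3. Gather $A_j^\top\alpha$, and set $x=w-A_j^\top\alpha/\theta$.
>
> Return $x$.

Step 2 is a small convex problem on the sketched examples. With $b=u+\tilde G_j\alpha$, its solution is $\alpha^+=\phi'(b+C_j\omega)$, where $\omega$ minimizes $\sum_t\phi((b+C_j\omega)_t)+\frac\theta2\|\omega\|^2$.

> **Algorithm 2: S-DQN**
>
> Collect the sketches and set $x_0=y_0=0$. For $k=1,\dots,K$:
> 1. Set $z=0$. For $j=1,\dots,J$, gather $g=\nabla h(z)-\nabla h_j(z)$ and set $z=\text{Solve}\big(j,\ (1-\gamma)y_{k-1}-g/\lambda\big)$.
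> 2. Set $x_k=\operatorname{round}_k(z)$, the nearest point of the grid $\Delta(\mathbb Z^d+u_k)$. The shift $u_k$ is drawn independently and uniformly from $[0,1]^d$.
> 3. Set $y_k=x_k+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(x_k-x_{k-1})$.
>
> Output $x_K$.

In the asynchronous model of [4], time is measured in *epochs*, during each of which every worker reports at least twice. If the master keeps a request open until all workers have answered it, every epoch completes a round, whatever the delays. Conversely, when workers report in cyclic order, each message depends only on earlier cycles and an epoch lasts $O(1)$ cycles. Worst-case epoch and round counts therefore agree up to a constant factor, and we state the results for rounds.

## 3 Convergence Analysis

The upper bound needs only the following condition.

**Assumption 1.** The loss $\phi$ is convex, $\phi'$ is $1$-Lipschitz, and $|\phi'(0)|\le1$. Each $\mathcal D_i$ is uniform on a finite multiset in the unit ball, and $\kappa=1/\mu\ge1$.

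**Theorem 1.** *Under Assumption 1, for every $m\in\{1,\dots,d\}$, S-DQN is a vector protocol that returns $\|x_K-x^*\|\le\varepsilon$ with probability at least $0.9$ in*
$$O\Big(\big(m+\sqrt{\kappa/s_m}\big)\log^3Q\Big)$$
*rounds. The term $m$ accounts for the upload. The stored sketches occupy $O(md\log^3Q)$ words per worker.*

The bound does not depend on the number of examples. Even $m=1$ replaces $\sqrt\kappa$ by $1+\sqrt\kappa/(nd)^{1/4}$.

For the lower bound we exclude degenerate losses. The logistic loss $\ln(1+e^{-u})$ and the squared loss $\frac12(1-u)^2$ satisfy both assumptions.

**Assumption 2.** The second derivative $\phi''$ exists and is Lipschitz, $\phi'(0)\ne0$, and $\phi''(0)>0$.

**Theorem 2.** *Under Assumptions 1–2 there is $c_\phi>0$, depending only on $\phi$, with the following property. Let $n\ge\log d$, $\ \varepsilon\le\kappa^{-5}$ and $1\le m\le c_\phi d/\log^3d$. If each worker sends at most $md$ bits in total in an $\varepsilon$-accurate protocol, then the number of rounds is at least*
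$$\frac{c_\phi}{\log^2d}\sqrt{\frac{\kappa}{s_m}} .$$
*The master's messages and the memory of all nodes may be unlimited.*

The same quantity $s_m$ governs both theorems, which leads to the main result.

**Theorem 3.** *Suppose that Assumptions 1–2 hold, $n\ge\log d$ and $\varepsilon\le\kappa^{-5}$. Put*
$$T^*=1+\min\big\{d,\ (\kappa/n)^{1/3},\ (\kappa^2/(nd))^{1/5}\big\}.$$
*The least number of rounds of an $\varepsilon$-accurate vector protocol is $O(T^*\log^3Q)$ and $\Omega_\phi(T^*/\log^4Q)$. The upper bound holds for all $n$ and $\varepsilon$ under Assumption 1 alone.*

Theorem 2 rests on the following statement about linear systems.

**Proposition 1.** *There are absolute constants $c_0\in(0,\frac12)$ and $p_0$ such that the following holds. Let $p\ge p_0$, $\ 16^\ell\ge p$ and $q\in[\frac12,1)$, and fix a unit vector $v\in\mathbb R^p$. Players $1,\dots,2\ell$ hold independent Haar orthogonal $p\times p$ matrices $O_1,\dots,O_{2\ell}$, and $U=O_{2\ell}\cdots O_1$. Suppose that they broadcast at most $c_0p^2$ bits in $T\le c_0/(1-q)$ simultaneous rounds. Then any $\hat y$ computed from the transcript satisfies, with probability at least $0.9$,*
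$$\|v-(I-qU)\hat y\|\ge\tfrac14\sqrt{1-q}.$$

Up to logarithms, the players must either use as many rounds as summing the series $\sum_tq^tU^tv$ would take, or send as many bits as a whole matrix. The exponent $1/5$ requires both thresholds to be sharp at the same time. All proofs are in the appendix.

## 4 Conclusion

We determined the round complexity of regularized linear empirical risk minimization with vector-sized messages, up to logarithmic factors. In high dimension the optimal rate is reached by storing inner products, and a memory of $md$ numbers per worker then divides the condition number by $\sqrt{nmd}$. The lower bound concerns high accuracy, worst-case partitions and at least $\log d$ workers. It does not cover a constant number of workers or randomly partitioned data. We have not evaluated S-DQN numerically.

# Appendix

## A Proof of Theorem 1

We use the inequality $(\phi'(u)-\phi'(u'))^2\le(\phi'(u)-\phi'(u'))(u-u')$, called cocoercivity.

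With probability at least $0.99$, (3) holds on the span of all sampled examples. For long enough words, rounding changes $A_j\Phi^\top\Phi A_j^\top/\theta$ by at most $1/4$ in norm. Then $\pm(\tilde G_j-G_j)\preceq\frac14(G_j+I)$, and hence
$$\pm(\tilde G_j-G_j)\preceq\tfrac12(I+\tilde G_j).\tag{4}$$

**Lemma 1.** *Suppose that (4) holds for batch $j$ and that numbers are rounded with error at most $\eta$. Then Solve$(j,w)$ returns a point within $Q^{O(1)}\big(2^{-J'}(1+\|w\|)+\eta\big)$ of $X_j(w)$. All transmitted numbers have size at most $Q^{O(1)}(1+\|w\|)$.*

*Proof.* Drop the index $j$. Put $u^*=AX(w)$ and $\alpha^*=\phi'(u^*)$. Optimality gives $X(w)=w-A^\top\alpha^*/\theta$, so $u^*=Aw-G\alpha^*$. Since $\|X(w)-w\|\le(1+\|w\|)/\lambda$, we have $\|\alpha^*\|\le Q^{O(1)}(1+\|w\|)$.

The gathered vector is $u=Aw-G\alpha+\zeta$ with $\|\zeta\|\le Q^{O(1)}\eta$. Write $e=\alpha-\alpha^*$ and $e^+=\alpha^+-\alpha^*$. The argument of $\phi'$ in step 2 equals $u^*-\tilde Ge^++(\tilde G-G)e+\zeta$. Cocoercivity gives
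$$\|e^+\|^2\le\langle e^+,\,-\tilde Ge^++(\tilde G-G)e+\zeta\rangle .$$
With $B=I+\tilde G$, inequality (4) now yields $\|e^+\|_B\le\frac12\|e\|_B+\|\zeta\|$. Both claims follow because $I\preceq B\preceq Q^{O(1)}I$. ∎

Now fix $y$, put $\bar x=\operatorname{prox}(y)$, and define
$$\psi(a,x)=\phi'(a^\top x)-\phi'(a^\top\bar x),\qquad\mathcal E(x)=\frac1n\sum_i\mathbb E_{a\sim\mathcal D_i}\psi(a,x)^2 .$$
The function $\sqrt{\mathcal E}$ is $1$-Lipschitz and vanishes at $\bar x$.

**Lemma 2.** *Fix $z$, and let $x^+=X_j\big((1-\gamma)y-(\nabla h(z)-\nabla h_j(z))/\lambda\big)$. Over the draw of batch $j$,*
$$\mathbb E\,\mathcal E(x^+)\le\tfrac14\mathcal E(z),\qquad\mathbb E\|x^+-\bar x\|^2\le s\,\mathcal E(z).$$

*Proof.* Let $a_1,\dots,a_s$ be the batch. The point $x^+$ is the zero of the $\lambda$-strongly monotone map
$$F(x)=\lambda(x-(1-\gamma)y)+\nabla h(z)+\frac1s\sum_t\big(\psi(a_t,x)-\psi(a_t,z)\big)a_t .$$
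Subtracting the equation that defines $\bar x$ gives
$$\lambda(x^+-\bar x)+\frac1s\sum_t\psi(a_t,x^+)a_t=e,\qquad e:=\frac1s\sum_t\big(\psi(a_t,z)a_t-\mathbb E[\psi(a_t,z)a_t]\big).$$
By independence, $\mathbb E\|e\|^2\le\mathcal E(z)/s$. Take the inner product with $x^+-\bar x$ and use cocoercivity to get
$$\|x^+-\bar x\|\le\frac{\|e\|}\lambda,\qquad\frac1s\sum_t\psi(a_t,x^+)^2\le\frac{\|e\|^2}{4\lambda}.\tag{5}$$
As $\lambda s\ge9$, the first inequality proves the second claim.

For the first claim, choose $t$ uniformly. Replace $a_t$ by an independent copy $a_t'$, and let $x'$ be the resulting solution. Since $\|x^+-x'\|\le\|F(x')\|/\lambda$,
$$\|x^+-x'\|\le\tfrac19\big(|\psi(a_t,x')|+|\psi(a_t',x')|+|\psi(a_t,z)|+|\psi(a_t',z)|\big).$$
Also $|\psi(a_t',x^+)|\le|\psi(a_t',x')|+\|x^+-x'\|$.

Put $\mathsf x=(\mathbb E\,\mathcal E(x^+))^{1/2}$ and $\mathsf z=\mathcal E(z)^{1/2}$. By exchangeability, $\psi(a_t',x^+)$ and $\psi(a_t,x')$ both have $L^2$ norm $\mathsf x$. The variable $\psi(a_t',x')$ is distributed as $\psi(a_t,x^+)$, whose $L^2$ norm is at most $\mathsf z/6$ by (5). Therefore
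$$\mathsf x\le\mathsf z/6+(\mathsf x+\mathsf z/6+2\mathsf z)/9,$$
which gives $\mathsf x\le\mathsf z/2$. ∎

**An ideal trajectory.** Define $\bar x_k,\bar y_k$ by Algorithm 2 with step 1 replaced by $z=\operatorname{prox}(\bar y_{k-1})$. This sequence depends on the grid shifts but not on the batches or on $\Phi$. We have $\|x^*\|\le\kappa$ and $1/\gamma\le10\kappa$. So (2) with $\delta=\sqrt d\,\Delta$ gives $\|\bar x_K-x^*\|\le\varepsilon$. It also shows that every $\bar y_k$ and $\operatorname{prox}(\bar y_k)$ has norm at most $Q^{C_1}$, for an absolute constant $C_1$.

**One proximal step.** Fix a point $y$ obeying these bounds, and let $z^0=0,z^1,\dots,z^J$ be the iterates of step 1 on input $y$. Let $\delta$ and $1/\varrho$ be inverse polynomials in $Q$, chosen below. Let $\mathcal S_j$ be the event that (4) holds for batches $1,\dots,j$ and that $\|z^0\|,\dots,\|z^{j-1}\|\le\varrho$.

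The map $X_j$ is nonexpansive. By Lemma 1, we can therefore choose $J'$ and the word length of order $\log Q$ so that, on $\mathcal S_j$, no number is out of range and $z^j$ is within $\delta$ of the point $x^+$ of Lemma 2 for $z=z^{j-1}$.

Batch $j$ is independent of $z^{j-1}$ and $\mathcal S_{j-1}$. Hence $e_j:=(\mathbb E[\mathcal E(z^j)1_{\mathcal S_j}])^{1/2}$ satisfies $e_j\le e_{j-1}/2+\delta$, with $e_0\le Q^{C_1}$. It follows that
$$\big(\mathbb E[\|z^j-\bar x\|^21_{\mathcal S_j}]\big)^{1/2}\le\sqrt s\,e_{j-1}+\delta\le\sqrt s\,(2^{1-j}Q^{C_1}+3\delta).$$
Choose $J=O(\log Q)$ and $\delta$ so that for $j=J$ this is at most $\Delta/(100K\sqrt d)$. Then choose $\varrho$ so that, by Markov's inequality, $\Pr[\mathcal S_j,\ \|z^j\|>\varrho]\le1/(100KJ)$ for each $j$.

A randomly shifted grid rounds two fixed points $z,z'$ differently with probability at most $\sqrt d\|z-z'\|/\Delta$. Thus, with probability at most $2/(100K)$, all batches satisfy (4) and yet the step aborts or $\operatorname{round}_k(z^J)\ne\operatorname{round}_k(\operatorname{prox}(y))$.

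**Completing the proof.** Apply this with $y=\bar y_{k-1}$, which is independent of the batches, of $\Phi$ and of $u_k$. By a union bound and induction on $k$, the actual trajectory equals the ideal one with probability at least $0.97$.

Each worker uploads $Jr\min\{d',d\}=O(r\min\{s,d\}\log^3Q)=O(md\log^3Q)$ words. The iterations take $KJ(2J'+1)=O(\sqrt{1+\kappa/s}\,\log^3Q)$ rounds. ∎

## B Proof of Proposition 1

By conditioning on its coins, we may assume that the protocol is deterministic. We reveal more than the transcript, so that $U$ is known exactly on a small subspace and behaves randomly outside it. We then show that the residual associated with this subspace barely decreases.

By concentration on the sphere, there is an absolute constant $\beta\in(0,\frac14)$ such that the following holds for large $p$. If $z$ is uniform on the unit sphere of a subspace of dimension at least $p/2$, and $\dim F\le\beta p$, then
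$$\Pr\big[\|P_Fz\|>\tfrac1{20}\big]\le e^{-5\beta p}.\tag{6}$$
Put $\sigma=1/(\beta p)$, and note that $e^{-\beta p}\le\sigma$. Let $\eta>0$ be a small absolute constant, fixed in B.5.

### B.1 Revealing information

An *announcement* is a function of one matrix $O_j$ and of the earlier announcements. Conditionally on all announcements the matrices remain independent, and an announcement about $O_j$ does not change the conditional laws of the others. We call a quantity *known* if the announcements determine it.

For each $j$ we maintain a known subspace $E_j$, initially zero, on which $O_j$ is known. The *deficiency* of player $j$ is the Kullback–Leibler divergence of the conditional law of $O_j$ from the uniform law on orthogonal matrices with the same restriction to $E_j$. Let $\mathsf D\ge0$ be the sum of the deficiencies. It is initially zero. The chain rule gives two facts.

- **(D1)** A discrete announcement raises $\mathsf D$, in expectation, by its conditional entropy.
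- **(D2)** Let $e\perp E_j$ be a known unit vector. Announcing $O_je$ and adding $e$ to $E_j$ lowers $\mathsf D$, in expectation, by the divergence of the law of $O_je$ from the uniform law on the unit sphere of $(O_jE_j)^\perp$. Likewise, announcing $O_j^\top e$ for a known $e\perp O_jE_j$, and adding it to $E_j$, does not raise $\mathsf D$ in expectation.

Player $j$ is *spread* if, conditionally on the announcements,
$$\Pr\big[\|P_FO_je\|>\tfrac1{20}\big]\le e^{-3\beta p}\quad\text{for all unit }e\perp E_j\text{ and all }F\text{ with }\dim F\le\beta p.\tag{7}$$
By (6), every player is initially spread.

Players $1,\dots,\ell$ form the *left team*, and the others form the *right team*. Consecutive players are *aligned* if $O_jE_j=E_{j+1}$. Each round is simulated by a phase of the left team followed by a phase of the right team. A phase starts with all players aligned and the inactive team spread, and it has three steps.

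1. The active team announces its messages for this round.
2. While some active player $j$ is not spread, choose $e,F$ violating (7) and announce whether $\|P_FO_je\|>\frac1{20}$. If so, call this a *hit*. After a hit, announce $O_je$, and then announce the successive images and preimages of the new vector within the active team, so that this team is aligned again.
3. Propagate the new vectors through the inactive team in the same way.

Step 3 does not change the laws of the active team, so the next phase has its required starting condition. The probability in (7) is lower semicontinuous in $(e,F)$, so violating pairs can be selected measurably from a countable dense family.

We stop with an *overflow* as soon as the total number of hits exceeds $\eta\beta p$. Each test is a hit with conditional probability $\pi>e^{-3\beta p}$, so step 2 ends almost surely.

A test has entropy at most $\pi(1+\ln(1/\pi))\le4\pi\beta p$. After a hit, $O_je$ lies in a set of uniform measure at most $e^{-5\beta p}$, so (D2) lowers $\mathsf D$ by at least $5\beta p$ in expectation. Treat a test and the announcements that follow it as one move. Then
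$$\mathsf D+\beta p\cdot(\text{hits})-\ln2\cdot(\text{message bits})$$
is a supermartingale that is bounded below. The expected number of hits is therefore at most $c_0p/\beta$, and
$$\Pr[\text{overflow}]\le c_0/(\eta\beta^2).\tag{8}$$

### B.2 A spread team mixes

**Lemma 3.** *Suppose that a team is aligned and spread. Let $R$ be the product of its matrices $\bar O_j:=O_jP_{E_j^\perp}$, in the order in which they occur in $U$. For all known $x,y$ of norm at most one and all known subspaces $F,F'$ of dimension at most $\beta p$,*
$$|\mathbb E\,y^\top Rx|\le\sigma,\qquad\mathbb E(y^\top Rx)^2\le\sigma,\qquad\Pr\big[\|P_FRP_{F'}\|>\tfrac1{10}\big]\le\sigma .$$

*Proof.* For large $p$, (7) gives
$$0\preceq\mathbb E\,\bar O_j^\top P_F\bar O_j\preceq I/256\qquad(\dim F\le\beta p).\tag{9}$$
In particular $\|\mathbb E\bar O_j\|\le1/16$. By independence, $\|\mathbb ER\|\le16^{-\ell}\le\sigma$.

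Let $x_i$ be the image of $x$ under the first $i$ factors, and let $\varphi_i(k)\le1$ be the sum of the $k$ largest eigenvalues of $\mathbb Ex_ix_i^\top$ (the trace if $k>p$). The matrix in (9) has trace at most $\dim F$. Independence and Ky Fan's maximum principle thus give
$$\varphi_i(k)\le\varphi_{i-1}(256k)/256\qquad(k\le\beta p).$$
Let $i_0\le\ell$ be the least integer with $256^{i_0}>\beta p$. Iterating $i_0$ times gives $\varphi_\ell(1)\le256^{-i_0}<\sigma$, which is the second claim.

For the third claim, let $j$ be the team's first player and condition on all its other matrices. They pull $F$ back to a fixed subspace of no larger dimension. Apply (7) to a $\frac12$-net of the unit sphere of $P_{E_j^\perp}F'$ with at most $5^{\beta p}$ points. The failure probability is at most $5^{\beta p}e^{-3\beta p}\le\sigma$. ∎

### B.3 The residual

Between phases, $U$ is known on $V:=E_1$, and $\dim V$ is the number of hits. Put $V'=UV$ and define the known quantities
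$$\Pi=P_{V^\perp}(I-qUP_V)^{-1},\qquad S=\Pi P_{V'^\perp},\qquad\Psi=\|\Pi P_{V'}\|_F^2,\qquad\Lambda=P_{V'^\perp}-S^\top S.$$
The map $\Pi$ is the identity on $V^\perp$ and vanishes on $(I-qU)V$. It is therefore the projection onto $V^\perp$ along $(I-qU)V$, and $\Pi v$ is the Galerkin residual.

For $x\in V^\perp$, the vector $y=\Pi^\top x$ satisfies $y=x+qP_VU^\top y$. The two summands are orthogonal, so $\|y\|^2=\|x\|^2+q^2\|P_{V'}y\|^2$. Equivalently,
$$SS^\top+(1-q^2)\,\Pi P_{V'}\Pi^\top=P_{V^\perp}.$$
Since $S$ maps $V'^\perp$ into $V^\perp$ and these spaces have equal dimension, we obtain
$$\|S\|\le1,\quad\|\Pi\|\le(1-q^2)^{-1/2},\quad0\preceq\Lambda\preceq I,\quad\operatorname{rank}\Lambda\le\dim V,\quad\operatorname{tr}\Lambda=(1-q^2)\Psi.\tag{10}$$

Consider a phase with $k\ge1$ hits that enlarges $V$ to $V_+$. Let the columns of $W\in\mathbb R^{p\times k}$ be the new orthonormal vectors added to $E_1$. Put
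$$Z=UW,\qquad\Gamma=qW^\top SZ .$$
The columns of $Z$ lie in $V'^\perp$, and $\|\Gamma\|<1$. For $a\in V^\perp$ define
$$b=(I-\Gamma)^{-1}W^\top a,\qquad\mathcal Ta=a-Wb+qSZb .$$
Then $\mathcal Ta\in V_+^\perp$, and $a-\mathcal Ta=\Pi(I-qU)Wb$ lies in $(I-qU)V_+$. Hence
$$\Pi_+=\mathcal T\Pi,\qquad\|\mathcal Ta\|^2=\|a+qSZb\|^2-\|b\|^2.\tag{11}$$
Let $\mathcal G$ be the event $\|\Gamma\|\le\frac12$. On this event, $\|\mathcal Ta\|\le3\|a\|$.

### B.4 The effect of one phase

**Lemma 4.** *Condition on the announcements made before step 3 of a phase with $k\ge1$ hits and no overflow. Then $\Pr[\mathcal G^c]\le\sigma$. For every known unit $a\in V^\perp$ we can write $\|\mathcal Ta\|^2=1+\xi+\zeta-\tau$, where $\tau\ge0$, $\ |\xi|\le2$, and*
$$|\mathbb E\xi|\le2\sigma,\qquad\mathbb E\xi^2\le4\sigma,\qquad\mathbb E[|\zeta|1_{\mathcal G}]\le4k\sigma,$$
$$\mathbb E[\tau1_{\mathcal G}]\le8k\sigma+2(1-q^2)(1+\sigma\Psi).$$

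*Proof.* Put $b_0=W^\top a$ and $g=Z^\top S^\top a$, both of norm at most one. Put
$$H=I-q^2Z^\top S^\top SZ=(1-q^2)I+q^2Z^\top\Lambda Z,$$
so that $0\preceq H\preceq I$. By (11), the decomposition holds with
$$\xi=2q\,g^\top b_0,\qquad\zeta=2q\,g^\top(I-\Gamma)^{-1}\Gamma b_0,\qquad\tau=\|b\|_H^2 .$$
Let $N=O_\ell\cdots O_1W$ be the new vectors at the boundary between the teams. They are known before step 3. Let $R$ be the product of Lemma 3 for the inactive team.

*Left phase.* Here $W$ and $b_0$ are known, and $Z=RN$. Thus $\Gamma=q(S^\top W)^\top RN$ and $\xi=2q(S^\top a)^\top R(Nb_0)$. Lemma 3 gives the bounds on $\Pr[\mathcal G^c]$ and $\xi$. Its second inequality, applied to each coordinate and to each eigenvector of $\Lambda$, gives
$$\mathbb E\|g\|^2\le k\sigma,\qquad\mathbb E\|\Gamma b_0\|^2\le k\sigma,\qquad\mathbb E\|Zb_0\|_\Lambda^2\le\sigma\operatorname{tr}\Lambda .$$
On $\mathcal G$ we have $|\zeta|\le4\|g\|\|\Gamma b_0\|$ and $\tau\le2\|b_0\|_H^2+8\|\Gamma b_0\|^2$. The remaining bounds follow from Cauchy–Schwarz and (10).

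*Right phase.* Here $Z$ and $g$ are known, and $W=R^\top N$. Thus $\Gamma=qN^\top R(SZ)$ and $\xi=2q(Ng)^\top Ra$. Lemma 3 again bounds $\Pr[\mathcal G^c]$ and $\xi$, and it gives
$$\mathbb E\|b_0\|^2\le k\sigma,\qquad\mathbb E\|\Gamma^\top g\|^2\le k\sigma .$$
On $\mathcal G$ we have $|\zeta|\le4\|\Gamma^\top g\|\|b_0\|$ and $\tau\le4\|b_0\|^2$, which completes the proof. ∎

### B.5 Summing over the phases

From now on we also stop if $\mathcal G$ fails. Phases without hits change neither $\Pi$ nor $\Psi$. Over the phases that reach step 3, the numbers of hits satisfy
$$\sigma\sum_tk_t\le\eta .\tag{12}$$
So the probability of stopping because of $\mathcal G$ is at most $\eta$.

We first control $\Psi$. Lemma 4 gives $\mathbb E[\|\mathcal Ta\|^21_{\mathcal G}]\le(1+8k\sigma)\|a\|^2$ for known $a\in V^\perp$. Apply this to the columns of $\Pi P_{V'}$ in the identity
$$\Psi_+=\|\mathcal T\Pi P_{V'}\|_F^2+\|\mathcal TSZ\|_F^2 .$$
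We get $\mathbb E[\Psi_+1_{\mathcal G}]\le(1+8k\sigma)\Psi+9k$. Hence $(1+\sigma\Psi)e^{-9\sigma\dim V}$, set to zero after a stop, is a supermartingale starting at one. For small $\eta$, after any given phase,
$$\mathbb E\big[(1+\sigma\Psi)1_{\text{no stop}}\big]\le e^{9\eta}\le2.\tag{13}$$

Next apply Lemma 4 in phase $t$ to $a=\Pi v/\|\Pi v\|$, obtaining $\xi_t,\zeta_t,\tau_t$. Set these to zero if the phase has no hits, if it does not reach step 3, or if $\Pi v=0$. There are $2T$ phases. By (12), (13) and the orthogonality of martingale differences,
$$\mathbb E\sum_t\xi_t^2\le4\eta,\qquad\mathbb E\Big|\sum_t\xi_t\Big|\le2\eta+2\sqrt\eta,$$
$$\mathbb E\sum_t(|\zeta_t|+\tau_t)1_{\mathcal G_t}\le12\eta+16T(1-q)\le12\eta+16c_0 .$$
Choose $\eta$ small, and then $c_0$ small. By (8) and Markov's inequality, with probability at least $0.95$ there is no stop and each of these three sums is at most $0.1$ in absolute value.

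On that event, the numbers $\delta_t=\xi_t+\zeta_t-\tau_t$ satisfy $\sum\delta_t\ge-0.2$ and $\sum\delta_t^2\le0.22$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the final residual satisfies
$$\|\Pi v\|^2=\prod_t(1+\delta_t)\ge e^{-0.42}>\tfrac12 .$$

### B.6 The output

Condition on announcements for which this event holds. The output $\hat y$ is known. With $a=\Pi v$ and $w=P_{V^\perp}\hat y$,
$$\Pi\big(v-(I-qU)\hat y\big)=a-w+qSUw .$$
Let $F$ be spanned by $S^\top(a-w)$ and the range of $\Lambda$. By (10), $\dim F\le\eta\beta p+1\le\beta p$.

The right team is spread after the last phase. Condition also on the left matrices and apply Lemma 3. With probability at least $1-\sigma$, we have $\|P_FUw\|\le\|w\|/10$. In that case $\|SUw\|^2\ge0.99\|w\|^2$ and $|\langle a-w,SUw\rangle|\le0.1\|a-w\|\|w\|$. Therefore
$$\|a-w+qSUw\|^2\ge0.89\big(\|a-w\|^2+q^2\|w\|^2\big)\ge0.89\,\frac{q^2}{1+q^2}\|a\|^2>\frac1{16}.$$
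The bound on $\|\Pi\|$ in (10) finishes the proof. ∎

## C Proof of Theorem 2

In this section, $C$ denotes constants that depend only on $\phi$ and not on the choice of $c_\phi$. Suppose that an $\varepsilon$-accurate protocol has
$$1\le T<c_\phi\sqrt{\kappa/s_m}\,/\log^2d .$$
The hypotheses then give $d\ge1/c_\phi$ and $\kappa\ge n/c_\phi^2$. By taking $c_\phi$ small, we may assume that $d$ and $\kappa$ are large and that $n\le\kappa$.

**Parameters.** Let $\ell=\lceil\frac14\log d\rceil$ and $L=2\ell\le\log d$. Put
$$\nu=\Big\lfloor\min\Big\{\frac nL,\ \frac{c_0d}{4L^3m}\Big\}\Big\rfloor\ge1,\qquad p=\Big\lceil\sqrt{L\nu md/c_0}\Big\rceil .$$
Using $p\le2\sqrt{L\nu md/c_0}$ and the fact that $\nu$ is at least half of the minimum, we get
$$L\nu\le n,\qquad\sqrt d\le p\le d/L,\qquad L\nu\,md\le c_0p^2,\qquad np/\nu\le CL^2s_m.\tag{14}$$

Let $\omega=\nu\phi''(0)/(4np)\le\frac14$. Define $\rho\in(0,1)$ by $(1-\rho)^2/\rho=\mu/\omega$, and put $q=\rho^L$. By (14),
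$$1-q\le L\sqrt{\mu/\omega}\le CL^2\sqrt{s_m/\kappa}.$$
For small $c_\phi$ this gives $T(1-q)\le c_0$. In particular $\rho\ge q\ge\frac12$, and hence
$$1-\rho\ge\kappa^{-1/2},\qquad1-q\ge L(1-\rho)/2.\tag{15}$$

**The data.** We use the first $Lp$ coordinates and pad with zeros. Write $x=(x_1,\dots,x_L)$ with $x_j\in\mathbb R^p$ and $x_0:=x_L$. Given orthogonal matrices $O_1,\dots,O_L$, define the orthogonal matrix $\mathcal U$ by $(\mathcal Ux)_j=O_jx_{j-1}$, and put $M=I-\rho\,\mathcal U$. The singular values of $M$ lie in $[1-\rho,2]$, and
$$\omega(I-\mathcal U)^\top(I-\mathcal U)+\mu I=(\omega/\rho)M^\top M.\tag{16}$$
Let $e=(0,\dots,0,v)$, where $v\in\mathbb R^p$ is a fixed unit vector.

Form $L$ groups of $\nu$ workers, and assign the data as follows.

- A worker in group $j$ gives weight $1/(4p)$ to each of the vectors $\pm a/\sqrt2$, where $a$ runs over the $p$ rows in block $j$ of $I-\mathcal U$.
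- A worker in group $L$ also gives weight $1/\lceil\kappa^3\rceil$ to $M^\top e/2$.
- All remaining weight, including that of workers outside the groups, is placed on the zero vector.

The weights are rational and the vectors lie in the unit ball, so Assumption 1 holds. The data of group $j$ depend only on $O_j$. By (14), the players of Proposition 1 can simulate the protocol in $T$ rounds with at most $c_0p^2$ bits.

**Recovering a solution of the linear system.** Put $t=\nu/(n\lceil\kappa^3\rceil)$, so that $\frac12\kappa^{-4}\le t\le\kappa^{-3}$. Put $\chi=-\rho t\phi'(0)/(2\omega)$, so that $|\chi|\ge t|\phi'(0)|$.

Expand $\phi'$ at zero. The constant terms cancel within each pair $\pm a/\sqrt2$, and (16) gives
$$\big\|\nabla f(x)-(\omega/\rho)M^\top(Mx-\chi e)\big\|\le C(\|x\|^2+t\|x\|).$$
Strong convexity gives $\|x^*\|\le\kappa\|\nabla f(0)\|\le\kappa t$. Evaluating at $x^*$ and using (15),
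$$\|Mx^*/\chi-e\|\le\frac{C\kappa^2t}{1-\rho}\le C\kappa^{-1/2}.$$
If the protocol succeeds, then $\|\hat x-x^*\|/|\chi|\le C/\kappa$. So $y=\hat x/\chi$, restricted to the first $Lp$ coordinates, satisfies $\|My-e\|\le C\kappa^{-1/2}$.

The blocks of $My$ are $y_j-\rho O_jy_{j-1}$. Substituting around the cycle gives
$$\|v-(I-qU)y_L\|\le\sum_j\|(My-e)_j\|\le C\sqrt L\,\kappa^{-1/2}.$$
By (15), $\sqrt{1-q}\ge\sqrt{L/2}\,\kappa^{-1/4}$. For large $\kappa$, the residual is therefore less than $\frac14\sqrt{1-q}$ with probability at least $2/3$. This contradicts Proposition 1. ∎

## D Proof of Theorem 3

**Upper bound.** Let $m=\big\lceil\min\{(\kappa/n)^{1/3},(\kappa^2/(nd))^{1/5}\}\big\rceil$. Then $\sqrt{\kappa/s_m}\le m$. If $m\le d$, Theorem 1 gives the claim.

Otherwise we use the center-of-gravity method, as in [21], starting from the ball of radius $2\kappa$. Put $\varepsilon'=\mu\varepsilon/4$. In each round the master gathers, at the current centroid $x$, a vector $g$ with $\|g-\nabla f(x)\|\le\mu\varepsilon'/2$.

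If $\|x-x^*\|>\varepsilon'$, then $g^\top(x-x^*)\ge\frac\mu2\|x-x^*\|^2$ and $\|g\|\le3\|x-x^*\|$. The cut then preserves the ball of radius $\mu\varepsilon'/6$ around $x^*$. By Grünbaum's inequality, it leaves at most a fraction $1-1/\mathrm e$ of the volume.

Hence some query among the first $O(d\log Q)$ is within $\varepsilon'$ of $x^*$. The query with the smallest $\|g\|$ then has $\|\nabla f(x)\|\le3\varepsilon'$, so it is within $\varepsilon$ of $x^*$.

**Lower bound.** In a vector protocol with $T$ rounds, each worker sends at most $md$ bits, where $m=C_0T\lceil\log Q\rceil$. If $m>c_\phi d/\log^3d$, then $T=\Omega_\phi(d/\log^4Q)$. Otherwise Theorem 2 gives $T^2\max\{nm,\sqrt{nmd}\}\ge c_\phi^2\kappa/\log^4d$. Depending on which term attains the maximum,
$$T^3=\Omega_\phi\Big(\frac{\kappa}{n\log^5Q}\Big)\qquad\text{or}\qquad T^5=\Omega_\phi\Big(\frac{\kappa^2}{nd\log^9Q}\Big).$$
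Together with $T\ge1$, each case gives $T=\Omega_\phi(T^*/\log^4Q)$. ∎
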